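# The Optimality Gap of Semi-relaxed Gromov–Wasserstein Network Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $k$ blocks to a network on $n$ nodes can be relaxed to a semi-relaxed Gromov–Wasserstein barycenter problem, in which nodes may be split between blocks. Dufour, Naepels and Santoro bound the gap between the relaxed and deterministic problems by $\rho^2/n$, where $\rho$ bounds the fitted connection probabilities. We show that on every simple graph the gap is at most $2\rho^2k^2/n^2$. If no two distinct blocks are almost completely joined, its worst-case order for large $n$ is exactly
$$\frac{\min\{\rho^2k^2,\ \rho k^{3/2}\}}{n^2}.$$
The lower bound comes from graphs on which every optimal coupling splits $\Omega(k^2)$ nodes. The upper bounds come from a structure theorem for local minima, which also explains why these are nearly deterministic on random graphs. The order $1/n$ is sharp if edges carry weights or if the block matrix is held fixed. Finally, sending each node to its heaviest block can lose a constant even at a global minimum, and we give a rounding procedure that attains our bounds.

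## 1 Introduction

Least squares over all partitions of the nodes is a minimax-optimal way to estimate dense block models and smooth graphons [2], but it requires a combinatorial search. Dufour, Naepels and Santoro [1] replace partitions by couplings, which leads to the semi-relaxed Gromov–Wasserstein (srGW) barycenter problem of [4]. Their statistical analysis rests on one quantity, the loss incurred in passing from the best coupling back to a partition. They bound this *optimality gap* by $\|B\|_\infty^2/n$, where $B$ is the fitted block matrix.

They leave two questions open. One is whether the gap can be controlled further, since it remains as an additive term in their sparse rates. The other is why computed couplings split almost no nodes, which a bound on the loss does not explain. We address both, and find how far the bound can be improved.

**Contributions.**

1. We describe the split nodes at any local minimum (Theorem 3.2). On random graphs there are $O(k^2\log n)$ of them, apart from splits between identical blocks (Corollary 3.3).
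2. We bound the gap of every simple graph by $2\rho^2k^2/n^2$, and by $O(\rho k^{3/2}/n^2)$ when the off-diagonal entries of $B$ stay away from one (Theorem 3.4).
3. We construct graphs that attain the smaller of these two bounds, for every $k\ge3$ and every $\rho$ (Theorem 3.5).
4. We show that the order $1/n$ is sharp for weighted graphs and for a fixed block matrix, and that the rounding map of [1] must be replaced (Proposition 3.7).

**Related Work.** Murray and Pickarski [5] derived the first-order condition for semi-relaxed problems and proved that minimizers are deterministic for several Euclidean embedding costs. Van Assel et al. [6] obtain deterministic srGW barycenters under a conditional definiteness assumption, which among simple graphs only complete multipartite graphs satisfy. Beier and Eckstein [7] show that optimal couplings are deterministic in the absence of ties, and construct optimal maps for inner-product data. Our subject is what happens when ties occur. For general graphs, the best earlier bound we know is that of [1]. The integrality gaps in [8] concern a different problem, the alignment of two given graphs.

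Several of our tools are classical. Second derivatives are used to exclude fractional optima of a clustering objective in [9]. Shifting mass until its support is a clique goes back to Motzkin and Straus [10], and independent rounding to [11]. Rounding by a random walk inside a polytope comes from discrepancy theory [12, 13].

**Structure of the paper.** Section 2 fixes notation. Section 3 presents the structure theorem, the upper bounds, the examples and the rounding algorithm. Section 4 lists what remains open. Appendix A contains the proofs.

## 2 Setting and background

A *weighted graph* is a symmetric matrix $E\in[0,1]^{n\times n}$ with zero diagonal. It is *simple* if its entries lie in $\{0,1\}$. We represent a coupling $\pi$ by the row-stochastic $n\times k$ matrix $P=n\pi$. A *labeling* $Z$ is such a matrix with entries in $\{0,1\}$. Set
$$\ell(P,B)=\sum_{i,j=1}^n\sum_{a,b=1}^k(E_{ij}-B_{ab})^2P_{ia}P_{jb},\qquad \ell(P)=\min_{B\in[0,1]^{k\times k}}\ell(P,B).$$
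The objective of [1] is $\ell/n^2$, and the optimality gap is
$$\operatorname{gap}_k(E)=\frac1{n^2}\Big(\min_Z\ell(Z)-\min_P\ell(P)\Big).$$

Define the block masses, node profiles and fitted block matrix by
$$N_a=\sum_iP_{ia},\qquad Y_{ia}=\frac{(EP)_{ia}}{N_a},\qquad \mathrm B(P)_{ab}=\frac{(P^\top EP)_{ab}}{N_aN_b}.$$
Blocks of zero mass are discarded. A node is *split* if its row of $P$ has at least two positive entries. For $a\ne b$, let $S_{ab}(P)=\{i:P_{ia}P_{ib}>0\}$. Let $\mathcal T(P)$ be the space of $n\times k$ matrices that have zero row sums and vanish wherever $P$ does.

We write $e_a$ for basis vectors, $B^{\circ2}$ for the entrywise square, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ for the largest entry. The letter $C$ denotes absolute constants.

## 3 Main results

### 3.1 Local minima split few nodes

For a symmetric block matrix $B$, put
$$\beta_{ab}=B_{aa}+B_{bb}-2B_{ab},\qquad\gamma_{ab}=B_{aa}^2+B_{bb}^2-2B_{ab}^2.$$
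Draw the rows of $Z$ independently according to the rows of any coupling $P$. Only the terms with $i=j$ change in expectation, so
$$\mathbb E\,\ell(Z,B)-\ell(P,B)=\sum_i\sum_{a<b}P_{ia}P_{ib}\gamma_{ab}\le n\|B\|_\infty^2. \tag{1}$$
Thus the gap is caused by the diagonal terms of the srGW loss, and the bound $\|B\|_\infty^2/n$ needs no optimality at all. To improve on it, we use the fact that $B$ is refitted when $P$ moves.

For $\Psi$ with zero row sums, let $s=\Psi^\top\mathbf1$ and $R_{ab}=\sum_i\Psi_{ia}(Y_{ib}-B_{ab})$. Define
$$Q(\Psi)=\sum_{i,j,a,b}(E_{ij}-B_{ab})^2\Psi_{ia}\Psi_{jb}=s^\top B^{\circ2}s-2\langle\Psi^\top E\Psi,B\rangle,$$
$$G(\Psi)=\sum_{a,b}\frac{(N_bR_{ab}+N_aR_{ba})^2}{N_aN_b}.$$
Here $Q$ is the curvature of the loss for fixed $B$, and $G$ is the gain from refitting.

**Lemma 3.1.** *Let $P$ be a local minimum of $\ell$ and $B=\mathrm B(P)$. For all $\Psi\in\mathcal T(P)$,*
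$$\ell(P+\Psi,B)=\ell(P)+Q(\Psi)\qquad\text{and}\qquad Q(\Psi)\ge G(\Psi)\ge0.$$

When a large clique is split between two blocks, the gain exceeds the curvature. This gives the following.

**Theorem 3.2.** *Let $E$ be simple, let $P$ be a local minimum of $\ell$, and let $B=\mathrm B(P)$ satisfy $\|B\|_\infty\le\rho\le1$.*

**(i)** *If rows $a$ and $b$ of $B$ differ, then $S_{ab}(P)$ induces a complete multipartite graph whose number $r$ of parts satisfies*
$$r\,(4-3\rho-B_{ab})\le4. \tag{2}$$

**(ii)** *There is a coupling $P'$ with $P'-P\in\mathcal T(P)$ and $\ell(P',B)=\ell(P)$ such that $r=|S_{ab}(P')|$ satisfies (2) for all $a\ne b$. If $\rho\le1/2$, then $P'$ splits at most $\binom k2$ nodes.*

**Corollary 3.3 (Random graphs).** *Let $E$ be sampled on $n\ge3$ nodes from a graphon with values in $[\epsilon,1-\epsilon]$. With probability at least $1-1/n$, for all $k$ and all local minima $P$, at most $4k^2\epsilon^{-1}\log n$ nodes are split between blocks whose rows in $\mathrm B(P)$ differ.*

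Blocks with identical rows can be merged without changing the loss.

### 3.2 The order of the optimality gap

**Theorem 3.4 (Upper bounds).** *Let $E,P,B,\rho$ be as in Theorem 3.2.*

**(i)** *Some labeling $Z$ satisfies $\ell(Z)\le\ell(P)+2\rho^2k^2$.*

**(ii)** *If $\delta\in(0,1]$ and $B_{ab}\le1-\delta$ for all $a\neq b$, then some labeling $Z$ satisfies $\ell(Z)\le\ell(P)+C\delta^{-3}\rho k^{3/2}$.*

In particular, $\operatorname{gap}_k(E)\le2k^2/n^2$ for every simple graph. For $k=\lceil\sqrt n\rceil$, the choice made for Lipschitz graphons in [1], part (ii) gives $O(n^{-5/4})$. Neither part restricts the block sizes.

**Theorem 3.5 (Lower bound).** *Let $k\ge3$, $\rho\in(0,1]$ and $n\ge n_0(k,\rho)$. There is a simple graph $E$ on $n$ nodes with*
$$\operatorname{gap}_k(E)\ge\frac{\min\{\rho^2k^2,\ \rho k^{3/2}\}}{1000\,n^2}.$$
*Every global minimum $P$ for this graph splits exactly $\lfloor(k-1)/2\rfloor^2$ nodes. The entries of $\mathrm B(P)$ are at most $\rho$, and its off-diagonal entries are at most $1/2$.*

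The two theorems together determine the gap.

**Corollary 3.6.** *Let $k\ge3$, $\rho\in(0,1]$, $\delta\in(0,1/2]$ and $n\ge n_0(k,\rho)$. Consider the simple graphs that have an optimal block matrix with all entries at most $\rho$ and off-diagonal entries at most $1-\delta$. Over these graphs,*
$$\max_E\operatorname{gap}_k(E)\asymp\frac{\min\{\rho^2k^2,\ \rho k^{3/2}\}}{n^2},$$
*with constants depending only on $\delta$.*

For $\rho\le1/2$ the off-diagonal condition is automatic. Taking $\rho=k^{-1/2}$ also shows that, for large $n$, the best bound of the form $\operatorname{gap}_k(E)\le c(n,k)\|B\|_\infty^2$ over *all* simple graphs has $c(n,k)\asymp k^2/n^2$.

The exponent $3/2$ has the following origin. If split nodes did not interact, we could round them while keeping every block mass almost fixed, at almost no cost per node. They interact through differences between rows of $B$. Refitting forces two blocks of equal size that share a node to have rows within Euclidean distance $O(\rho)$, that is, $O(\rho/\sqrt k)$ in a typical entry. This is the most that each of $k^2$ split nodes can gain on average.

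### 3.3 Where the order $1/n$ is sharp

Let $\mathrm z(P)$ be the rounding of [1], which sends each node to the block of smallest index among those carrying most of its mass.

**Proposition 3.7.** *For each $k\ge2$ there is $c_k>0$ such that the following hold for all large $n$.*

**(i) Weighted graphs.** *Some graph with weights in $\{0,\frac14,1\}$ has $\operatorname{gap}_k(E)\ge c_k/n$, and each of its global minima splits at least $c_kn$ nodes.*

**(ii) Heaviest-block rounding.** *Some simple graph has a global minimum $P$ with $\ell(\mathrm z(P))-\ell(P)\ge c_kn^2$.*

**(iii) Fixed block matrix.** *Some simple graph and some $2\times2$ matrix $B$ satisfy $\min_Z\ell(Z,B)-\min_P\ell(P,B)\ge n/50$.*

**Comparison with prior work.** The analysis in [1] holds $B$ fixed and does not use that edges are binary. By (i) and (iii), either feature prevents an improvement on $1/n$.

Part (ii) shows that Proposition 3.3 of [1] fails for the map $\mathrm z$. Its proof reuses the first-order condition after other rows have been changed. The example does not refute the statistical rates of [1]. Their proofs use rounding only through the inequality $n^{-2}\ell(\hat Z)\le n^{-2}\min_Z\ell(Z)+D_n$. At a global minimum, (1) and Theorem 3.4 restore this inequality with
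$$D_n=\|B\|_\infty^2\min\{1/n,\ 2k^2/n^2\}.$$
For a sparse model of density $\rho_n$, this is dominated by the term $\rho_n(\log k)/n$ in the rates of [3] whenever $n\rho_n\gtrsim k^2/\log k$. No control of $\|B\|_\infty$ is needed.

### 3.4 Rounding algorithm

**Algorithm 1.** *Input:* a local minimum $P$.

1. Set $X=P$. While there are distinct $i,j\in S_{ab}(X)$ with $\beta_{ab}E_{ij}=0$, move $X$ along $(e_i-e_j)(e_a-e_b)^\top$ until an entry vanishes. Call the result $P'$.
2. Draw a labeling $Z_1$ with independent rows according to $P'$.
3. Set $X=P'$ and repeat the following while $X$ splits a node. Take a unit vector $\Psi\in\mathcal T(X)$ minimizing $Q$. Move to one of the two endpoints of the feasible segment of $X+\mathbb R\Psi$, with probabilities that give the step mean zero. Call the final labeling $Z_2$.
4. Output the better of $Z_1$ and $Z_2$.

Every move in steps 1 and 3 shrinks the support, so there are at most $nk$ moves. The output satisfies both bounds of Theorem 3.4 in expectation.

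## 4 Discussion

For a fixed number $k\ge3$ of blocks, the worst-case gap has order $n^{-2}$ on simple graphs and $n^{-1}$ on weighted graphs. Three questions remain open here.

- If off-diagonal entries of $B$ may approach one, we only place the worst case between $k^{3/2}/n^2$ and $k^2/n^2$.
- The upper bounds hold for all $n$ and $k$, but the lower bound takes $n$ large in terms of $k$ and $\rho$.
- Theorem 3.2 concerns local minima. It does not show that a given solver reaches one rather than a saddle point.

## Appendix A Proofs

We use two identities, valid for any coupling $P$ and symmetric $B$. Put $J_{ia}=\sum_cN_c(Y_{ic}-B_{ac})^2$. This differs from $\sum_{j,c}(E_{ij}-B_{ac})^2P_{jc}$ by a term independent of $a$. Hence, if $\Psi$ has zero row sums,
$$\ell(P+\Psi,B)=\ell(P,B)+2\langle\Psi,J\rangle+Q(\Psi). \tag{3}$$
Completing the square in each entry of $B$ gives
$$\ell(P)=\ell(P,B)-\sum_{a,b}\frac{M_{ab}^2}{N_aN_b},\qquad M_{ab}=\sum_{i,j}(E_{ij}-B_{ab})P_{ia}P_{jb}. \tag{4}$$
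We write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$.

### A.1 Structure of local minima

**Proof of Lemma 3.1.** For small $|t|$, the matrix $P+t\Psi$ is a coupling with the same nonempty blocks as $P$. Its value of $M_{ab}$ is $t(N_bR_{ab}+N_aR_{ba})+O(t^2)$. By (3) and (4),
$$\ell(P+t\Psi)=\ell(P)+2t\langle\Psi,J\rangle+t^2\big(Q(\Psi)-G(\Psi)\big)+O(t^3).$$
Local minimality gives $\langle\Psi,J\rangle=0$ and $Q(\Psi)\ge G(\Psi)$. The first claim now follows from (3). ∎

In particular, $\sqrt Q$ is a seminorm on $\mathcal T(P)$, and $J_{ia}=J_{ib}$ for $i\in S_{ab}(P)$.

**Proof of Theorem 3.2.** Fix $a\ne b$ with $S=S_{ab}(P)$ nonempty. Write $q=B_{ab}$, $p=B_{aa}-q$ and $p'=B_{bb}-q$. Then
$$\beta:=\beta_{ab}=p+p',\qquad\gamma:=\gamma_{ab}=p^2+p'^2+2q\beta.$$
For $i\in S$ let $g_i=e_i(e_a-e_b)^\top\in\mathcal T(P)$. We have
$$Q(g_i,g_j)=\gamma-2\beta E_{ij},\qquad Q(g_i-g_j)=4\beta E_{ij}. \tag{5}$$

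Let $g$ be the average of $g_i$ over a nonempty subset of $S$, and let $y$ be the average of the corresponding rows of $Y$. Put $D=N_b(y_b-q)-N_a(y_a-q)$. The definition of $G$ gives
$$G(g)=4(y_a-B_{aa})^2+4(y_b-B_{bb})^2+\frac{2D^2}{N_aN_b}+2\sum_{c\ne a,b}N_c\left[\frac{(y_c-B_{ac})^2}{N_a}+\frac{(y_c-B_{bc})^2}{N_b}\right]. \tag{6}$$
Since $N_ap-N_bp'=-N_a(y_a-B_{aa})+N_b(y_b-B_{bb})-D$, Cauchy–Schwarz yields
$$(N_ap-N_bp')^2\le G(g)\Big(\frac{N_a^2}4+\frac{N_b^2}4+\frac{N_aN_b}2\Big)=G(g)\,\frac{(N_a+N_b)^2}4. \tag{7}$$

*Case $\beta<0$.* By (5) and $Q\ge0$, the set $S$ is independent. It has one part, and (2) holds.

*Case $\beta=0$.* Here $p'=-p$, so (7) gives $4p^2\le G(g_i)\le Q(g_i)=2p^2$. Thus $p=p'=0$ and $G(g_i)=0$. By (6), rows $a$ and $b$ of $B$ coincide.

*Case $\beta>0$.* By (5) and the triangle inequality for $\sqrt Q$, the relation $E_{ij}=0$ is an equivalence relation on $S$. So $S$ induces a complete multipartite graph. Let $g$ be the average over any clique of size $r$ in $S$. Then
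$$Q(g)=\gamma-2\beta(1-1/r)=p^2+p'^2+2\beta(q-1+1/r).$$

We claim that $p^2+p'^2-G(g)\le\frac32\beta(\rho-q)$. By symmetry assume $p\ge p'$. If $p'\ge0$, then $p^2+p'^2\le\beta p\le\beta(\rho-q)$. If $p'=-u<0$, then $p=\beta+u$, and (7) gives $G(g)\ge4u^2$. In that case
$$p^2+p'^2-G(g)\le\beta^2+2\beta u-2u^2\le\tfrac32\beta^2\le\tfrac32\beta(\rho-q).$$
Dividing $0\le Q(g)-G(g)$ by $\beta$ now gives $0\le\frac32(\rho-q)+2(q-1+1/r)$, which is (2). Choosing one node from each part proves (i).

For (ii), let $P'$ be the result of step 1 of Algorithm 1. By (5), each move has seminorm zero. So $Q(P'-P)=0$ and $\ell(P',B)=\ell(P)$. At termination, either $|S_{ab}(P')|\le1$, or $\beta_{ab}>0$ and $S_{ab}(P')$ is a clique in $S_{ab}(P)$. In both cases (2) holds. If $\rho\le1/2$ and $\beta_{ab}>0$, then $B_{ab}<\rho$, and (2) forces $r<2$. ∎

**Proof of Corollary 3.3.** Condition on the latent variables and let $s=\lceil1+6\epsilon^{-1}\log n\rceil$. There are at most $n^{2s}$ ways to choose $s$ nodes and a partition of them. Each choice induces the corresponding complete multipartite graph with probability at most $e^{-\epsilon s(s-1)/2}\le n^{-3s}$. So with probability at least $1-1/n$, every induced complete multipartite subgraph has at most $s-1\le7\epsilon^{-1}\log n$ nodes. Apply Theorem 3.2(i) and sum over pairs of blocks. ∎

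### A.2 Upper bounds

**Proof of Theorem 3.4(i).** Fix $a\ne b$, and put $r=|S_{ab}(P')|$ and $x=\rho-B_{ab}\in[0,\rho]$. Then $\gamma_{ab}\le2(\rho^2-B_{ab}^2)\le4\rho x$. If $x>0$, (2) gives
$$r\gamma_{ab}\le\frac{16\rho x}{4(1-\rho)+x}\le\frac{16\rho^2}{4-3\rho}\le16\rho^2.$$
The bound $r\gamma_{ab}\le16\rho^2$ is trivial if $x=0$. Apply (1) to $P'$ and use $P'_{ia}P'_{ib}\le1/4$ to get
$$\mathbb E\,\ell(Z_1)\le\ell(P',B)+4\rho^2\binom k2\le\ell(P)+2\rho^2k^2.\qquad∎$$

For part (ii), we show that a coupling with many split nodes always has a direction of small curvature. The next three lemmas keep the hypotheses of Theorem 3.4(ii).

**Lemma A.1.** *Suppose $S_{ab}(P)\neq\emptyset$, and set*
$$\eta_{ab}(c)=|B_{ac}-B_{bc}|\,\mathbf 1\{N_c\ge\min(N_a,N_b)\}.$$
*Then $\|\eta_{ab}\|\le6\rho$.*

*Proof.* Assume $N_a\le N_b$. Take $i\in S_{ab}(P)$ and use (6) with $g=g_i$. By the definition of $D$,
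$$\frac{N_b}{N_a}(y_b-B_{ab})^2\le\frac{2D^2}{N_aN_b}+2(y_a-B_{ab})^2\le\frac{2D^2}{N_aN_b}+4(y_a-B_{aa})^2+4\rho^2.$$
Comparing with (6) gives $J_{ia}/N_a\le\frac54G(g_i)+4\rho^2$. This is at most $\frac{13}2\rho^2$, because $G(g_i)\le\gamma_{ab}\le2\rho^2$. Since $J_{ib}=J_{ia}$,
$$N_a\|\eta_{ab}\|^2\le\sum_cN_c(B_{ac}-B_{bc})^2\le2J_{ia}+2J_{ib}\le26\rho^2N_a.\qquad∎$$

**Lemma A.2.** *Let $H$ be a simple graph on a set of blocks, with minimum degree at least $d>0$, such that $S_{ab}(P)\ne\emptyset$ for each edge $ab$. Let $\xi_0,\dots,\xi_3$ be a stationary simple random walk on $H$. For all $0\le s<t\le3$,*
$$\mathbb E\,|B_{\xi_s\xi_t}-B_{\xi_1\xi_2}|\le C\rho/\sqrt d.$$

*Proof.* Write $U\approx V$ when $\mathbb E|U-V|\le C\rho/\sqrt d$. Suppose that, given a random edge $ab$, a random block $c$ takes each value with probability at most $1/d$. Then Lemma A.1 and Cauchy–Schwarz give
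$$\mathbb E\,\eta_{ab}(c)\le6\rho/\sqrt d. \tag{8}$$

We first show that $B_{\xi_0\xi_2}\approx B_{\xi_1\xi_2}$. Given $\xi_2$, list its neighbours as $c_1,\dots,c_\Delta$ in order of decreasing mass. Then $\xi_1=c_r$ with $r$ uniform on $\{1,\dots,\Delta\}$. Given $(\xi_0,\xi_1,\xi_2)$, choose $\zeta$ uniformly from $c_1,\dots,c_r$, so that $N_\zeta\ge N_{\xi_1}$. We have
$$|B_{\xi_0\xi_2}-B_{\xi_1\xi_2}|\le\eta_{\xi_0\xi_1}(\xi_2)+\eta_{\xi_2\zeta}(\xi_0)+\eta_{\xi_0\xi_1}(\zeta)+\eta_{\xi_2\zeta}(\xi_1).$$
Indeed, the first term suffices if $N_{\xi_2}\ge\min(N_{\xi_0},N_{\xi_1})$. Otherwise, the last three terms are the successive absolute differences along $B_{\xi_0\xi_2},B_{\xi_0\zeta},B_{\xi_1\zeta},B_{\xi_1\xi_2}$.

The first two terms are covered by (8). The third has mean at most $6\rho\,\mathbb E\,r^{-1/2}\le12\rho/\sqrt d$. Given $\xi_2$, the fourth has mean
$$\frac1\Delta\sum_{j=1}^\Delta\sum_{r=j}^\Delta\frac{\eta_{\xi_2c_j}(c_r)}r\le\frac{6\rho}\Delta\sum_{j=1}^\Delta\sqrt{\frac2j}\le\frac{17\rho}{\sqrt d},$$
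where we used $\sum_{r\ge j}r^{-2}\le2/j$. This proves the first claim.

By stationarity and reversibility, it follows that
$$B_{\xi_0\xi_1}\approx B_{\xi_0\xi_2}\approx B_{\xi_1\xi_2}\approx B_{\xi_1\xi_3}\approx B_{\xi_2\xi_3}.$$
Finally, distinguishing whether $N_{\xi_3}\ge\min(N_{\xi_0},N_{\xi_1})$ gives
$$|B_{\xi_0\xi_3}-B_{\xi_1\xi_3}|\le\eta_{\xi_0\xi_1}(\xi_3)+\eta_{\xi_2\xi_3}(\xi_0)+|B_{\xi_0\xi_2}-B_{\xi_1\xi_2}|+\eta_{\xi_2\xi_3}(\xi_1).$$
So $B_{\xi_0\xi_3}\approx B_{\xi_1\xi_3}$ by (8) and the first claim. ∎

**Lemma A.3.** *Let $X$ be a coupling whose support lies in that of $P'$, and suppose $X$ splits $m\ge1$ nodes. There is a nonzero $\Psi\in\mathcal T(X)$ with*
$$Q(\Psi)\le\lambda(m)\|\Psi\|^2,\qquad\lambda(m)=C\delta^{-5/2}\rho\sqrt{k/m}.$$

*Proof.* **Step 1: a graph on the blocks.** For each split node, choose two blocks in its support. By (2), each pair is chosen at most $4/\delta$ times. Keeping one node for each chosen pair gives a graph on the blocks with at least $\delta m/4$ edges. Repeatedly deleting vertices of degree below $d:=\delta m/(4k)$ leaves a nonempty graph $H$ of minimum degree at least $d$.

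Each edge $ab$ of $H$ has its own node $i(ab)$. Put
$$g_{ab}=e_{i(ab)}(e_a-e_b)^\top\in\mathcal T(X),\qquad\omega=\rho/\sqrt d,\qquad\theta=\delta/16.$$
It suffices to find $\Psi\neq0$ with $Q(\Psi)\le C\delta^{-2}\omega\|\Psi\|^2$. If $\theta d<4$, any $g_{ab}$ works, since $Q(g_{ab})\le\rho^2\|g_{ab}\|^2$ and $\rho\le2\theta^{-1/2}\omega$. So assume $\theta d\ge4$.

Let $\partial a$ be the neighbourhood of $a$ in $H$, and let $q_a$ be the average of $B_{au}$ over $u\in\partial a$. Set $p_a=B_{aa}-q_a$ and $w_a=B_{aa}^2-q_a^2$. For nonempty $U,U'\subseteq\partial a$, define
$$g_{aU}=\frac1{|U|}\sum_{u\in U}g_{au},\qquad\mu_a(U,U')=\frac1{|U||U'|}\sum_{u\in U,\,u'\in U'}E_{i(au),\,i(au')}.$$

**Step 2: approximating $Q$.** For an edge $ab$, take independent uniform $u_1,u_2\in\partial a$ and $v_1,v_2\in\partial b$. Consider the numbers $q_a$, $q_b$ and the fifteen entries $B_{xy}$ for which $x,y$ occupy different positions in the list $(a,b,u_1,u_2,v_1,v_2)$. Let $\varepsilon_{ab}$ be the expected diameter of this set of numbers. Let $\varepsilon_a\le\varepsilon_{ab}$ be the expected diameter of $\{q_a,B_{au_1},B_{au_2},B_{u_1u_2}\}$.

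For a uniformly random oriented edge $(a,b)$, the sequences $(u_s,a,b,v_t)$, $(u_1,a,u_2)$ and $(v_1,b,v_2)$ are stationary walks. Also $q_a=\mathbb E[B_{au_1}\mid a,b]$, and likewise for $q_b$. Lemma A.2 and Jensen's inequality give
$$\mathbb E\,\varepsilon_{ab}\le C\omega. \tag{9}$$

For any two edges $au$ and $a'u'$,
$$Q(g_{au},g_{a'u'})=\phi(B_{aa'})-\phi(B_{au'})-\phi(B_{ua'})+\phi(B_{uu'}),$$
where $\phi(x)=(x-E_{i(au),i(a'u')})^2$ is 2-Lipschitz on $[0,1]$. When $a=a'$, we compare this with
$$\phi(B_{aa})-\phi(q_a)=w_a-2p_aE_{i(au),i(au')}.$$
The difference is at most four times the diameter of $\{q_a,B_{au},B_{au'},B_{uu'}\}$. Averaging over $u,u'\in U$ gives
$$\big|Q(g_{aU})-w_a+2p_a\mu_a(U,U)\big|\le4\varepsilon_a\big(|\partial a|/|U|\big)^2. \tag{10}$$
Now let $U\subseteq\partial a$ and $V\subseteq\partial b$ contain at least a fraction $\theta$ of these neighbourhoods. The same argument shows that each of the following holds up to an error of $4\varepsilon_{ab}/\theta^2$:
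$$Q(g_{ab})\simeq w_a+w_b,\qquad Q(g_{ab},g_{aU})\simeq w_a-2p_a\mu_a(\{b\},U),\qquad Q(g_{aU},g_{bV})\simeq0. \tag{11}$$
So does the second relation with $(a,b,U)$ replaced by $(b,a,V)$.

**Step 3: most neighbours are good.** Call $b\in\partial a$ *good for $a$* if some $U\subseteq\partial a$ with $|U|\ge\theta|\partial a|$ satisfies
$$p_a\big(2\mu_a(\{b\},U)-\mu_a(U,U)\big)\le256\,\varepsilon_a/\delta. \tag{12}$$
Let $W$ be the set of neighbours of $a$ that are not good. We claim that $|W|<|\partial a|/4$. Otherwise, each of the following cases produces a good element of $W$.

- If $p_a\le0$, take $U=W$ and $b\in W$ with $\mu_a(\{b\},W)\ge\mu_a(W,W)$. The left side of (12) is nonpositive.
- If $0<p_a\le128\varepsilon_a/\delta$, take $U=W$ and any $b\in W$. The left side is at most $2p_a$.
- If $p_a>128\varepsilon_a/\delta$, then $Q(g_{aW})\ge0$ and (10) give
$$2\mu_a(W,W)\le B_{aa}+q_a+64\varepsilon_a/p_a\le2-\delta/2.$$
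So some $b\in W$ has $\mu_a(\{b\},W)\le1-\delta/4$. Because $E$ is binary, the set $U=\{u\in W:E_{i(ab),i(au)}=0\}$ has at least $\delta|W|/4\ge\theta|\partial a|$ elements. The left side of (12) is $-p_a\mu_a(U,U)\le0$.

**Step 4: the direction.** By Step 3, with probability greater than $1/2$ the endpoints of a random edge are good for each other. By (9) and Markov's inequality, some such edge $ab$ has $\varepsilon_{ab}\le C\omega$. Let $U\subseteq\partial a$ and $V\subseteq\partial b$ be the sets given by (12), and put
$$\Psi=g_{ab}-g_{aU}+g_{bV}.$$
Expand $Q(\Psi)$ using (10), (11) and $g_{ba}=-g_{ab}$. The terms $w_a$ and $w_b$ cancel, leaving
$$Q(\Psi)\le2p_a\big(2\mu_a(\{b\},U)-\mu_a(U,U)\big)+2p_b\big(2\mu_b(\{a\},V)-\mu_b(V,V)\big)+\frac{36\varepsilon_{ab}}{\theta^2}\le\frac{C\omega}{\delta^2}.$$
Since $|U|,|V|\ge4$, row $i(ab)$ of $\Psi$ equals $e_a-e_b$ times a factor of at least $1/2$. Hence $\|\Psi\|^2\ge1/2$. ∎

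**Proof of Theorem 3.4(ii).** Let $X_0=P',X_1,\dots$ be the martingale in step 3 of Algorithm 1. Let $m_t$ be the number of nodes that $X_t$ splits. This sequence is nonincreasing, and $m_0\le2k^2/\delta$ by (2). Lemma 3.1, the identity $Q(P'-P)=0$, orthogonality of martingale increments and Lemma A.3 give
$$\mathbb E\,\ell(Z_2)-\ell(P)\le\mathbb E\,Q(Z_2-P')\le\mathbb E\sum_t\lambda(m_t)\|X_{t+1}-X_t\|^2.$$
If $T_j$ is the first time at which $m_t\le j$, then
$$\mathbb E\sum_t\mathbf 1\{m_t\le j\}\|X_{t+1}-X_t\|^2=\mathbb E\big(n-\|X_{T_j}\|^2\big)\le j.$$
Redefine $\lambda(m_0+1)=0$ and write $\lambda(m_t)=\sum_{j=1}^{m_0}(\lambda(j)-\lambda(j+1))\mathbf 1\{m_t\le j\}$. The coefficients are nonnegative, so
$$\mathbb E\,\ell(Z_2)-\ell(P)\le\sum_{j=1}^{m_0}j\big(\lambda(j)-\lambda(j+1)\big)=\sum_{j=1}^{m_0}\lambda(j)\le C\delta^{-5/2}\rho\sqrt{km_0}\le C\delta^{-3}\rho k^{3/2}.\qquad∎$$

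### A.3 Lower bounds

Our main examples have $k$ large classes, which determine the blocks, and a smaller set of *hubs*, each tied between two blocks. The next lemma reduces global optimization to a quadratic problem on the hubs.

Fix $k$ and a symmetric $A\in[0,1]^{k\times k}$ with distinct rows $A_1,\dots,A_k$. Consider a sequence of weighted graphs made of classes $V_1,\dots,V_k$ of size $N+O(1)$ and $m$ hubs, where $N\to\infty$ and $1\le m=o(N)$. Let $\tilde A_{ab}$ be the average of $E$ over $V_a\times V_b$, and let $\tilde y_{ib}$ be the average of $E_{ij}$ over $j\in V_b$. Assume:

- **(a)** $\sum_{i\in S,j\in S'}(E_{ij}-A_{ab})=o(N^2)$, uniformly over $S\subseteq V_a$ and $S'\subseteq V_b$.
- **(b)** $\tilde y_i=y_i+o(1)$ uniformly in $i$, where $y_i=A_a$ for $i\in V_a$, and the vectors $y_i$ of the hubs lie in a fixed finite set.

Call $a$ *admissible* for $i$ if it minimizes $\|y_i-A_a\|$. Assume also:

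- **(c)** For each hub $i$, the sum $\sum_c|V_c|(\tilde y_{ic}-\tilde A_{ac})^2$ is exactly the same for all admissible $a$.

A coupling is *admissible* if every node uses only admissible blocks. Such a coupling puts $V_a$ in block $a$, so it is determined by the $m\times k$ matrix $X$ of its hub rows.

**Lemma A.4.** *For large $N$, every minimizer of $\ell$ over couplings, and every minimizer over labelings, is admissible after relabeling the blocks and has block matrix $A+o(1)$. Uniformly over admissible couplings,*
$$\ell(P)=\mathrm{const}+\Phi(X)+o(m^2),\qquad\Phi(X)=s^\top A^{\circ2}s-2\langle X^\top FX,A\rangle-\|R+R^\top\|^2.$$
*Here the constant is independent of $X$, $F$ is the restriction of $E$ to the hubs, $s=X^\top\mathbf1$, and $R_{ab}=\sum_iX_{ia}(y_{ib}-A_{ab})$.*

*Proof.* Let $T_{ca}=|V_c|^{-1}\sum_{i\in V_c}P_{ia}$. By bilinearity, (a) extends from sets to weights in $[0,1]$. So, uniformly in $P$ and $B$,
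$$N^{-2}\ell(P,B)=\mathrm{const}+\sum_{c,c',a,a'}(A_{cc'}-B_{aa'})^2T_{ca}T_{c'a'}+o(1).$$
An admissible labeling with $B=A$ makes the sum vanish. Hence any limit point $(T,B)$ of minimizers of either kind has $A_{cc'}=B_{aa'}$ whenever $T_{ca}T_{c'a'}>0$. Two classes that shared a block would then have equal rows in $A$. So the $k$ rows of $T$ have disjoint supports, and $T$ is a permutation matrix.

After relabeling, $T\to I$ and $B\to A$. By (b), $J_{ia}=N(\|y_i-A_a\|^2+o(1))$ uniformly. Suppose a node has mass $t>0$ on an inadmissible block. By (3), moving this mass to an admissible block changes $\ell(\cdot,B)$ by at most $-c_0tN+2t^2$, for a fixed $c_0>0$. This is negative for large $N$, and the move takes labelings to labelings. The first claim follows.

For an admissible coupling,
$$\ell(P,\tilde A)=\mathrm{const}+2\sum_{i,a}X_{ia}\sum_c|V_c|(\tilde y_{ic}-\tilde A_{ac})^2+s^\top\tilde A^{\circ2}s-2\langle X^\top FX,\tilde A\rangle.$$
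The term linear in $X$ is constant by (c). Apply (4) with $B=\tilde A$. The pairs in $V_a\times V_b$ contribute exactly zero to $M_{ab}$, so
$$M_{ab}=N\big(R_{ab}+R_{ba}+o(m)\big)+O(m^2).$$
Since $N_a=N(1+o(1))$ and $\tilde A=A+o(1)$, the expansion follows. ∎

**Proof of Theorem 3.5.** *The graph.* Set
$$h=\lfloor(k-1)/2\rfloor\ge k/4,\qquad\sigma=\rho/2,\qquad\tau=\min\{\sigma/8,\ 1/(2\sqrt h)\}.$$
Choose disjoint sets $K,K'$ of $h$ blocks each. Let $A_{aa}=\sigma$ for all $a$, let $A_{ab}=A_{ba}=\sigma\tau$ for $(a,b)\in K\times K'$, and let all other entries be zero. Put $m=h^2$ and $N=\lfloor(n-m)/k\rfloor$. Every class has size $N$, except one outside $K\cup K'$ that absorbs the remainder.

Place exactly $\lfloor\sigma|V_a|^2/2\rfloor$ edges inside $V_a$, and exactly $\lfloor A_{ab}|V_a||V_b|\rfloor$ edges between distinct classes, so that (a) and (b) hold on the classes. To see that this is possible, draw edges independently with probabilities that make these the expected counts. An integer mean of a binomial law is a mode, so all counts are exact with probability at least $n^{-2k^2}$. By Hoeffding's inequality and a union bound, the errors in (a) and (b) are at most $N^{7/4}$ and $N^{-1/4}$, except with probability $e^{-\Omega(\sqrt N)}$. For large $n$ both events therefore occur together.

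Add one hub for each $(a,b)\in K\times K'$. Join it to $\lfloor\sigma N\rfloor$ nodes of $V_a$ and to as many nodes of $V_b$. Join hubs $(a,b)$ and $(a',b')$ exactly when $a\ne a'$ and $b\ne b'$.

Hub $(a,b)$ has $y=\sigma(e_a+e_b)$, and
$$\frac{\|y-A_c\|^2-\|y\|^2}{\sigma^2}=\begin{cases}h\tau^2-2\tau-1,&c\in\{a,b\},\\ h\tau^2-2\tau+1,&c\in(K\cup K')\setminus\{a,b\},\\ 1,&\text{otherwise.}\end{cases}$$
Since $h\tau^2\le1/4$, its admissible blocks are $a$ and $b$. The class sizes and edge counts are invariant under permuting $K$, permuting $K'$ and exchanging the two, so (c) holds.

*The quadratic problem.* Write the row of hub $(a,b)$ as $\frac12(e_a+e_b)+x_{ab}(e_a-e_b)$, with $x\in[-\frac12,\frac12]^{K\times K'}$. Then $\Phi$ is a quadratic polynomial in $x$. It is invariant under row permutations, column permutations and $x\mapsto-x^\top$, so it has no linear term.

Put $u_a=\sum_bx_{ab}$, $v_b=\sum_ax_{ab}$ and $t=\sum_{a,b}x_{ab}$. The parts of $R_{ab}$ and $R_{ba}$ that are linear in $x$ are $\sigma x_{ab}-\sigma\tau u_a$ and $-\sigma x_{ab}+\sigma\tau v_b$, for $(a,b)\in K\times K'$. All other entries of $R$ vanish. For adjacent hubs, $(e_a-e_b)^\top A(e_{a'}-e_{b'})=-2\sigma\tau$. The quadratic parts of the three terms of $\Phi$ are therefore
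$$\begin{aligned}s^\top A^{\circ2}s:&\quad\sigma^2(\|u\|^2+\|v\|^2)-2\sigma^2\tau^2t^2,\\ -2\langle X^\top FX,A\rangle:&\quad4\sigma\tau\big(t^2-\|u\|^2-\|v\|^2+\|x\|^2\big),\\ -\|R+R^\top\|^2:&\quad-2\sigma^2\tau^2\big(h\|u\|^2+h\|v\|^2-2t^2\big).\end{aligned}$$
Adding them gives
$$\Phi(x)-\Phi(0)=4\sigma\tau\|x\|^2+(\sigma^2-4\sigma\tau-2h\sigma^2\tau^2)(\|u\|^2+\|v\|^2)+(4\sigma\tau+2\sigma^2\tau^2)t^2.$$
The choice of $\tau$ makes the middle coefficient nonnegative. Hence $\Phi(x)-\Phi(0)\ge4\sigma\tau\|x\|^2$.

*Conclusion.* Since $m$ is fixed, the error in Lemma A.4 is $o(1)$. Every global minimum thus has $x=o(1)$, so it splits all $h^2$ hubs and no other node. Its block matrix is $A+o(1)$, which satisfies the stated bounds. Every admissible labeling has $\|x\|^2=h^2/4$, so
$$n^2\operatorname{gap}_k(E)\ge\sigma\tau h^2-o(1)\ge\min\Big\{\frac{\rho^2k^2}{512},\ \frac{\rho k^{3/2}}{32}\Big\}-o(1).\qquad∎$$

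**Proof of Proposition 3.7.** We start with an identity. Suppose that $m$ nodes are joined to each other with weight $w$, have identical weights to every other node, and use only blocks 1 and 2. Let $X$ be their rows, $s=X^\top\mathbf1$ and $\Lambda=\sum_iX_{i1}X_{i2}$. Then
$$X^\top X=\operatorname{diag}(s)-\Lambda(e_1-e_2)(e_1-e_2)^\top.$$
Pairs of these nodes contribute $w(ss^\top-X^\top X)$ to $P^\top EP$. So, with the remaining rows held fixed,
$$\ell(P,B)=f(s,B)-2w\beta_{12}\Lambda \tag{13}$$
for some function $f$. Given $s$, we have $\Lambda\le s_1s_2/m$, with equality exactly when every row of $X$ equals $s/m$.

For (i) and (ii), take $k$ disjoint cliques of size $N$ with unit weights. Add $m$ hubs, joined with weight 1 to all of $V_1\cup V_2$ and with weight $w\in\{0,\frac14\}$ to each other. If $m\to\infty$ and $m=o(N)$, Lemma A.4 applies with $A=I$ and $y=e_1+e_2$. Here $R_{12}+R_{21}=m$ and the other entries of $R$ vanish, so
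$$\Phi(X)=(1-2w)(s_1^2+s_2^2)-2m^2+O(m).$$
Along any such sequence, the following eventually hold:

- All minimizers, over couplings or over labelings, are admissible up to relabeling and have $s_1,s_2\ge m/3$ and $\beta_{12}\ge1$.
- An admissible labeling with all hubs in one block has loss at least $\min_P\ell(P)+m^2/5$.

The sequence was arbitrary, so there is $\epsilon=\epsilon(k)>0$ such that both statements hold whenever $1/\epsilon\le m\le\epsilon N$. For large $n$, write $n=kN+m$ with $\epsilon N/2\le m\le\epsilon N$.

**(i)** Let $w=1/4$. By (13), every global minimum has all hub rows equal to $s/m$, and so splits all $m$ hubs. Replacing the hub rows of an optimal labeling by their average lowers the loss by at least $s_1s_2/(2m)\ge m/9$.

**(ii)** Let $w=0$. By (13), averaging the hub rows of a global minimum gives another global minimum $P$. The labeling $\mathrm z(P)$ puts all hubs in one block, and so loses at least $m^2/5$.

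**(iii)** Take a clique on $m=\lfloor n/4\rfloor$ nodes together with $n-m$ isolated nodes. Let $B_{11}=0$, $B_{12}=2/5$ and $B_{22}=1$, so that $\beta_{12}=1/5$. Then
$$\ell(P,B)=\|E\|^2-2\langle P^\top EP,B\rangle+N_2^2+\tfrac8{25}N_2(n-N_2).$$
The sum of the last two terms increases with $N_2$, so an optimal labeling puts every isolated node in block 1. If $t$ clique nodes are in block 2, the loss is $\|E\|^2+\frac7{25}t^2-\frac8{25}mt+O(n)$. Hence $t=\frac47m+o(n)$ at the optimum. By (13) with $w=1$, averaging the clique rows lowers the loss by
$$\frac25\cdot\frac{t(m-t)}m=\Big(\frac6{245}+o(1)\Big)n\ge\frac n{50}.\qquad∎$$
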